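# Minimax and Adaptive Rates for Sobolev Log-Densities under Every Biased Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a density on $[0,1]^d$ can be estimated from independent biased samples with known weights and unknown normalizing constants, when its logarithm lies in a Sobolev ball of order $\alpha>d/2$. The minimax mean integrated squared error equals a variational functional of one quadratic form, up to constants that do not depend on the number of samples, their sizes or their weights. No overlap is assumed. The price of adapting to $\alpha$, for a known range of orders and a known radius, is found in the same generality. For a fixed number of samples whose pooled weight is bounded away from zero, Vardi's connectedness condition can be dropped with no loss in rate if $d\ge2$, but not if $d=1$. For equal samples from a grid of disjoint cubes, we find the rate for every number of cubes.

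*Key words and phrases:* biased sampling model, integrated squared error, minimax risk, adaptive estimation, stratified samples, graph connectedness.

## 1. INTRODUCTION

Let $f$ be an unknown density on $\mathbf S=[0,1]^d$. The data consist of $s$ independent samples, of which the $i$th has $n_i$ independent observations with density

$$g_i(x)=\frac{w_i(x)f(x)}{W_i},\qquad W_i=\int_{\mathbf S}w_if. \tag{1}$$

The weights $w_i\ge0$ are known and the $W_i$ are not. We write $n=\sum n_i$ and call the list of pairs $(w_i,n_i)$ the *design*. Length biased samples, stratified samples and, conditionally on the truncation limits, truncated samples all have this form. We ask how well $f$ can be estimated from a given design.

Vardi (1985) and Gill, Vardi, and Wellner (1988) studied the nonparametric maximum likelihood estimate (NPMLE). An unrestricted distribution is identifiable exactly when the sets $\{w_i>0\}$ cover its support and their overlap graph is connected. Jones (1991) smoothed the NPMLE of one sample with a kernel. Wu (1997) analyzed the integrated risks and a cross-validation bandwidth of the smoothed NPMLE for several samples. He took $s$ and the weights fixed, the sample sizes proportional and the graph connected. Efromovich (2004) found the exact minimax constant for one univariate sample whose weight is bounded above and below.

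Outside such settings the NPMLE may be non-unique or fail to exist (Xiao and Hudgens, 2019). Penalized likelihood remains available, and Gu (2013, Section 9.2) gives Kullback–Leibler rates for it under high-level conditions. Bamio and de Uña-Álvarez (2026) note that primitive conditions are lacking even for double truncation. In computational chemistry, smoothness is used in practice to join samples that overlap poorly (Kästner and Thiel, 2005; Stecher, Bernstein, and Csányi, 2014). We know of no minimax theory that covers general designs.

This paper gives such a theory, up to constant factors, when $\log f$ lies in a Sobolev ball of order $\alpha>d/2$. Let $\mu_i$ be the probability measure with density $w_i/\int w_i$, and define the *information form*

$$\mathcal I(h,\varphi)=\sum_{i=1}^sn_i\operatorname{Cov}_{\mu_i}(h,\varphi),\qquad \mathcal I(h)=\mathcal I(h,h). \tag{2}$$

We prove that, uniformly over all designs, the minimax risk has the order of

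$$\Phi_\alpha=\sup\Big\{\sum_j\|h_j\|^2:\ \sum_j\|h_j\|_\alpha^2\le1,\ \ \mathcal I\Big(\sum_jz_jh_j\Big)\le\sum_jz_j^2\ \text{ for all }z\Big\}. \tag{3}$$

Here $(h_j)$ is a finite family of functions with integral zero, and $\|\cdot\|$ and $\|\cdot\|_\alpha$ are the $L^2$ and Sobolev norms. We also find, for every design, the best rate available when $\alpha$ is only known to lie in an interval above $d/2$.

Evaluating (3) shows what overlap is worth for these classes. Suppose that $d\ge2$, $s$ is fixed and the pooled weight is bounded away from zero. Then the rate $n^{-2\alpha/(2\alpha+d)}$ of direct sampling is attained adaptively, even from disjoint strata of arbitrary shape and unknown probability. When $d=1$, two adjacent intervals already force a slower rate. For a grid of cubes with one observation each, the risk decreases polynomially if $d\ge3$ and stays bounded away from zero if $d\le2$.

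Variational formulas of this kind are known for *linear* models; see Pinsker (1980), Donoho, Liu, and MacGibbon (1990), Juditsky and Nemirovski (2018), and Pathak, Wainwright, and Xiao (2024). Our lower bound and our use of semidefinite duality follow that work. The treatment of adaptation follows Lepski (1990), Brown and Low (1996), and Cai and Low (2005).

The obstacle specific to (1) is the nonlinearity caused by the $W_i$, of which there may be $n$. The main new step is Lemma 3.2. It provides a preliminary estimate at which the total linearization error is bounded independently of the design. Its construction uses tests on nets, in the tradition of Birgé (1983) and Le Cam (1986), and a symmetry like the one behind bridge sampling (Meng and Wong, 1996).

Section 2 constructs the estimate, and Section 3 gives the minimax risk. Section 4 treats data-driven smoothing. Section 5 gives the rates for samples without overlap. The proofs are in Section 6.

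## 2. SMOOTHING OF A ONE-STEP LIKELIHOOD ESTIMATE

Let $\|g\|^2_{H^\alpha(\mathbf R^d)}=\int(1+|u|^2)^\alpha|\hat g(u)|^2du$, with the unitary Fourier transform. Let $H_\alpha$ be the Hilbert space of functions $h$ on $\mathbf S$ with $\int h=0$ and finite norm

$$\|h\|_\alpha=\inf\{\|g\|_{H^\alpha(\mathbf R^d)}:\ g-h\text{ is constant on }\mathbf S\}.$$

This norm increases with $\alpha$, and $\|h\|_0=\|h\|$. Fix $\alpha_0>d/2$ and $L>0$, and put $\Theta_\alpha=\{\theta\in H_\alpha:\|\theta\|_\alpha\le L\}$. Our standing assumptions are:

**A1:** each $w_i$ is nonnegative and $0<\int_{\mathbf S}w_i<\infty$;

**A2:** $f=f_\theta=e^\theta/\int e^\theta$ for some $\theta\in\Theta_\alpha$, where $\alpha\ge\alpha_0$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\alpha_0,L)$. We use three standard facts (Edmunds and Triebel, 1996, Chapters 2 and 3).

* **(S1)** For $\beta>d/2$, functions in $H_\beta$ are continuous and $\|h\|_\infty\le C_\beta\|h\|_\beta$.
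* **(S2)** The unit ball of $H_{\alpha_0}$ has sup-norm $\varepsilon$-entropy at most $C\varepsilon^{-d/\alpha_0}$.
* **(S3)** For $0\le\beta<\alpha$, the $j$th singular value of the embedding $H_\alpha\to H_\beta$ is at most $C_{\alpha,\beta}\,j^{-(\alpha-\beta)/d}$.

Let $b\ge1$ bound the oscillation $\sup\theta-\inf\theta$ on $\Theta_{\alpha_0}$; it then bounds $|\theta|$ too. Let $G_{i,\theta}$ be the law (1) under $f_\theta$. For $\theta,\vartheta\in\Theta_{\alpha_0}$,

$$e^{-b}\le\frac{dG_{i,\theta}}{d\mu_i}\le e^b,\qquad e^{-b}\le f_\theta\le e^b,\qquad\|f_\theta-f_\vartheta\|\le C\|\theta-\vartheta\|. \tag{4}$$

Hence variances under $G_{i,\theta}$ and $\mu_i$ agree within a factor $e^b$.

Call a finite family $(h_j)$ *faint* if $\mathcal I(\sum z_jh_j)\le|z|^2$ for all $z$. Call it *admissible* if also $\sum\|h_j\|_\alpha^2\le1$, as in (3). For a faint family and a linear functional $\ell$, the choice $z_j=\ell(h_j)$ shows that

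$$\ell(h)^2\le v\,\mathcal I(h)\ \text{ for all }h\quad\Longrightarrow\quad\sum_j\ell(h_j)^2\le v. \tag{5}$$

The role of the kernel is played by the following operator, which depends only on $\alpha$ and the design.

**PROPOSITION 2.1.** *Under A1, for each $\alpha\ge\alpha_0$ there is a bounded linear map $K:H_\alpha\to H_0$ of finite rank such that*

$$\|h-Kh\|^2\le6\Phi_\alpha\|h\|_\alpha^2,\qquad\sum_j\|Kh_j\|^2\le4\Phi_\alpha \tag{6}$$

*for every $h\in H_\alpha$ and every faint family $(h_j)$ in $H_\alpha$.*

By repeating weights we may assume that $s=n$ and that the $i$th sample is a single observation $X_i$. We do so except in Section 5 and its proofs. Fix $t\ge1$, and let $\xi_1,\dots,\xi_n$ be fair Bernoulli variables, independent of each other and of the data.

*Step 1: a preliminary estimate.* Put

$$Dh(x,y)=h(x)-h(y),\qquad\nu=\sum_i\mu_i\otimes\mu_i,\qquad\kappa=e^{-3b},\qquad\gamma=\kappa/32,\qquad\varepsilon_k=b2^{-k}.$$

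Let $k_n$ be the least $k\ge1$ with $n\varepsilon_k^4\le1$. By (S2), for $1\le k\le k_n$ there are finite sets $\mathcal N_k\subset\Theta_{\alpha_0}$ and maps $\pi_k:\Theta_{\alpha_0}\to\mathcal N_k$ with

$$|D(\vartheta-\pi_k\vartheta)|\le\kappa^2\varepsilon_k/8,\qquad\log|\mathcal N_k|\le C2^{kd/\alpha_0}. \tag{7}$$

For $u,v\in\mathcal N_k$, suppressing the index $k$, define

$$a_{uv}=\operatorname{sign}(D(u-v))\,1\{|D(u-v)|>\varepsilon_k\},\qquad\nu_{uv}=\nu\{a_{uv}\ne0\},$$

$$T_{uv}=\sum_i\xi_i\int a_{uv}(X_i,y)\,e^{v(y)}\,\mu_i(dy).$$

Let $x_k=t+2\log|\mathcal N_k|+k+2$. Call $\vartheta\in\Theta_{\alpha_0}$ *accepted* if

$$T_{uv}\le2\gamma\varepsilon_k\nu_{uv}+\frac{20x_k}{\kappa^2\varepsilon_k}\qquad\text{for all }k\le k_n,\ u\in\mathcal N_k,\ v=\pi_k\vartheta. \tag{8}$$

Acceptance depends on $\vartheta$ only through $(\pi_k\vartheta)_{k\le k_n}$, so a fixed finite list represents all cases. Let $\bar\theta$ be the first accepted member of this list, or $0$ if there is none.

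*Step 2: one Newton step.* Write $\bar G_i=G_{i,\bar\theta}$ and

$$\bar{\mathcal I}(h,\varphi)=\sum_i(1-\xi_i)\operatorname{Cov}_{\bar G_i}(h,\varphi),\qquad\Gamma(h,\varphi)=\bar{\mathcal I}(h,\varphi)+t\langle h,\varphi\rangle_\alpha.$$

By the Riesz theorem there is a unique $\tilde\theta\in H_\alpha$ such that

$$\Gamma(\tilde\theta,\varphi)=\bar{\mathcal I}(\bar\theta,\varphi)+\sum_i(1-\xi_i)\{\varphi(X_i)-\bar G_i\varphi\}\qquad\text{for all }\varphi\in H_\alpha. \tag{9}$$

It maximizes a lightly penalized quadratic approximation to the log-likelihood of the observations not used in Step 1. It takes the place of the NPMLE and exists for every design.

*Step 3: smoothing.* Let $\hat\theta$ be the $L^2$ projection of $K\tilde\theta$ on the closed convex set $\Theta_\alpha$. Our estimate is $\hat f_{\alpha,t}=f_{\hat\theta}$.

## 3. MINIMAX RISKS

Write $\operatorname{ISE}(\hat f)=\|\hat f-f_\theta\|^2$, $\operatorname{MISE}_\theta(\hat f)=E_\theta\operatorname{ISE}(\hat f)$, and

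$$R_\alpha=\inf_{\hat f}\sup_{\theta\in\Theta_\alpha}\operatorname{MISE}_\theta(\hat f).$$

Randomized estimates are allowed; averaging over the randomization cannot increase the MISE. We also need the squared modulus of continuity

$$\omega_\alpha(t)=\sup\{\|h\|^2:\ \|h\|_\alpha\le1,\ \mathcal I(h)\le t\}.$$

The function $\omega_\alpha$ is nondecreasing and at most $1$, and $\omega_\alpha(t)/t$ is nonincreasing. Also $0<\omega_\alpha(1)\le\Phi_\alpha\le1$.

**THEOREM 3.1.** *Let $\alpha_0>d/2$ and $L>0$. There are constants $c,C,C_*$, depending only on $(d,\alpha_0,L)$, such that for every design satisfying A1 and every $\alpha\ge\alpha_0$,*

$$c\,\Phi_\alpha\le R_\alpha\le C\,\Phi_\alpha. \tag{10}$$

*Moreover, for all $t\ge1$ and $\theta\in\Theta_\alpha$,*

$$P_\theta\big\{\operatorname{ISE}(\hat f_{\alpha,t})>C_*(\Phi_\alpha+\omega_\alpha(t))\big\}\le e^{-t}. \tag{11}$$

The lower and upper bounds rest, respectively, on the next two lemmas.

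**LEMMA 3.1.** *Assume A1 and $\alpha\ge\alpha_0$. If $h_1,\dots,h_k\in H_\alpha$ are orthogonal in $L^2$, each $\mathcal I(h_j)\le1$, and $\sum\|h_j\|_\alpha^2\le1$, then $R_\alpha\ge c\sum\|h_j\|^2$.*

**LEMMA 3.2.** *Under A1 and A2, with probability at least $1-e^{-t}/3$,*

$$\int\{D(\theta-\bar\theta)\}^4\,d\nu\le Ct. \tag{12}$$

*Remark 3.1.* The measure $\nu$ has mass $n$, but the bound (12) does not involve $n$. The lemma does not say that $\bar\theta$ is close to $\theta$ in any fixed norm, which is impossible for some designs. Its proof shows that, at every scale, few of the pairs $(x,y)$ compared by the design carry an error of that size. The scales can be summed because $\alpha_0>d/2$.

*Remark 3.2.* No design improves on the rate of direct sampling. For $k\in\{0,1,\dots\}^d\setminus\{0\}$, let $\psi_k$ be $\prod_l\cos(\pi k_lx_l)$, normalized in $L^2$. Then $\|\psi_k\|_\infty\le2^{d/2}$ and $\|\psi_k\|_\alpha\le C_\alpha|k|^\alpha$. Apply Lemma 3.1 to a small constant multiple of the family $n^{-1/2}\psi_k$, $|k|\le n^{1/(2\alpha+d)}$. This gives

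$$R_\alpha\ge c_\alpha\,n^{-2\alpha/(2\alpha+d)}. \tag{13}$$

*Remark 3.3.* The theorem determines orders of magnitude, so it does not contain the exact constant of Efromovich (2004). It does not treat vanishing densities or $\alpha\le d/2$. Step 1 searches over nets, and we make no claim of computational efficiency.

## 4. DATA-DRIVEN SELECTION OF THE SMOOTHER

Suppose that $L$ is known but $\alpha$ is only known to lie in $[\alpha_0,\alpha_1]$. Define

$$t_\alpha=\log(e\Phi_\alpha/\Phi_{\alpha_1}),\qquad\Psi_\alpha=\Phi_\alpha+\omega_\alpha(t_\alpha).$$

Both $\Phi_\alpha$ and $\omega_\alpha(t)$ are nonincreasing in $\alpha$. They are also right continuous in $\alpha$. Indeed, the extensions of finitely many $h_j$ can be approximated in $H^\alpha(\mathbf R^d)$ by Schwartz functions, whose norms are continuous in the order, and a scaling factor close to one restores the constraints.

For $j\ge1$ put $r_j=2^j\Phi_{\alpha_1}$, and let $J$ be the least $j$ with $r_j\ge2$. Let $\alpha(j)$ be the least $\alpha\in[\alpha_0,\alpha_1]$ with

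$$\Phi_\alpha+\omega_\alpha(j)\le r_j. \tag{14}$$

It exists by right continuity, since $1+j\le2^j$ shows that $\alpha_1$ satisfies (14). Put $\hat f_j=\hat f_{\alpha(j),j}$ and

$$\hat\jmath=\min\{j\le J:\ \|\hat f_j-\hat f_k\|^2\le4C_*r_k\text{ for all }j\le k\le J\},\qquad\hat f_{\rm ad}=\hat f_{\hat\jmath}.$$

**THEOREM 4.1.** *Let $d/2<\alpha_0\le\alpha_1$. For every design satisfying A1 and every $\alpha\in[\alpha_0,\alpha_1]$, the following hold with constants depending only on $(d,\alpha_0,L)$.*

(a) $\sup_{\theta\in\Theta_\alpha}\operatorname{MISE}_\theta(\hat f_{\rm ad})\le C\Psi_\alpha$.

(b) *If $A\ge1$ and an estimate $\hat f$ satisfies $\sup_{\theta\in\Theta_{\alpha_1}}\operatorname{MISE}_\theta(\hat f)\le A\Phi_{\alpha_1}$, then*

$$\sup_{\theta\in\Theta_\alpha}\operatorname{MISE}_\theta(\hat f)\ge c\,\Psi_\alpha/A.$$

*Remark 4.1.* Along any sequence of designs, one estimate attains all the minimax rates, uniformly in $\alpha\in[\alpha_0,\alpha_1]$, if and only if $\sup_\alpha\omega_\alpha(t_\alpha)/\Phi_\alpha$ stays bounded. When this fails, no selection rule can attain them, whether or not it is based on cross-validation.

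## 5. SAMPLES WITHOUT OVERLAP

Here and in the corresponding proofs, constants may also depend on $\alpha$ and $\alpha_1$.

### 5.1. Comparison with Direct Sampling

For positive continuous densities on $\mathbf S$, identifiability needs only that the sets $\{w_i>0\}$ cover $\mathbf S$. If two such densities give the same $g_1,\dots,g_s$, their ratio is continuous and takes at most $s$ values, so it is constant. The next theorem shows how much accuracy this kind of identification provides.

**THEOREM 5.1.** *Let $\alpha>d/2$. Assume A1 and, for some $\lambda>0$,*

$$\sum_{i=1}^s\frac{n_i}{n}\,\frac{w_i(x)}{\int w_i}\ge\lambda\qquad\text{for almost all }x\in\mathbf S. \tag{15}$$

*Then, with constants depending also on $s$ and $\lambda$,*

$$R_\alpha\asymp n^{-2\alpha/(2\alpha+d)}\quad\text{if }d\ge2,\qquad R_\alpha\le Cn^{-1+1/(2\alpha)}\quad\text{if }d=1.$$

*If $d\ge2$, the estimate $\hat f_{\rm ad}$ attains this rate for every $\alpha\in[\alpha_0,\alpha_1]$.*

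The weights may be the indicators of any partition into measurable sets of positive measure. In that case the unrestricted likelihood says nothing about the stratum probabilities, and the kernel-smoothed NPMLE is not determined by the data.

### 5.2. Stratified Samples with Many Strata

**THEOREM 5.2.** *Let $\alpha>d/2$ and $m\ge2$. Divide $\mathbf S$ into $s=m^d$ congruent cubes, let the $w_i$ be their indicators, and let $n_i=n/s\ge1$. Then, with constants independent of $m$ and $n$,*

$$R_\alpha\asymp\begin{cases}\min\Big\{1,\ m\,n^{-1+1/(2\alpha)}+\dfrac{m^2}{n}\Big\},&d=1,\\[3mm] n^{-\alpha/(\alpha+1)}+m\,n^{-1+1/(2\alpha)}+\dfrac{m^2}{n}\log\dfrac{en}{m^2},&d=2,\\[3mm] n^{-2\alpha/(2\alpha+d)}+\Big(\dfrac{m^2}{n}\Big)^{2\alpha/(2\alpha+d-2)},&d\ge3.\end{cases} \tag{16}$$

*If $d=1$, $m$ is fixed and $\alpha_0\le\alpha<\alpha_1$, then $\Psi_\alpha\asymp(n^{-1}\log n)^{1-1/(2\alpha)}$ as $n\to\infty$.*

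*Remark 5.1.* As $n\to\infty$, uniformly consistent estimation is possible for $d=1$ exactly when $s=o(\min\{n^{1/2},n^{1-1/(2\alpha)}\})$. For $d=2$ it is possible exactly when $s=o(n)$. For $d\ge3$ it is always possible, and the direct sampling rate persists until the cubes become smaller than the usual bandwidth $n^{-1/(2\alpha+d)}$. The terms in $m^2/n$ reflect the known dependence on dimension of estimation from noisy differences on a lattice (Barooah and Hespanha, 2007). The term $m\,n^{-1+1/(2\alpha)}$ comes from densities that change mainly in thin layers around the faces.

## 6. PROOFS

*Proof of Proposition 2.1.* Write $\Phi=\Phi_\alpha$ and $\mathcal I(h,\varphi)=\langle Ah,\varphi\rangle_\alpha$. The operator $A$ is nonnegative and, by (S1) and (S3), compact. The embedding into $L^2$ is also compact. Hence there is a space $V$, spanned by finitely many eigenvectors of $A$, whose orthogonal projection $P$ in $H_\alpha$ satisfies $\|h-Ph\|^2\le\Phi\|h\|_\alpha^2$.

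Let $B$ represent the form $\|h\|^2$ on $V$. Semidefinite duality on $V$ gives

$$\begin{aligned}&\max\{\operatorname{tr}(B\Sigma):\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le1,\ A^{1/2}\Sigma A^{1/2}\preceq I\}\\&\qquad=\inf\{a+\operatorname{tr}M:\ a\ge0,\ M\succeq0,\ aI+A^{1/2}MA^{1/2}\succeq B\}.\end{aligned}$$

There is no gap because the second program is strictly feasible. If $\Sigma=\sum h_j\otimes h_j$ is feasible, then $(h_j)$ is admissible, since the matrix $(\mathcal I(h_j,h_k))$ has the same nonzero eigenvalues as $A^{1/2}\Sigma A^{1/2}$. So the common value is at most $\Phi$.

Choose a feasible pair with $a+\operatorname{tr}M\le2\Phi$. Write $M=\sum_{k\le q}u_k\otimes u_k$ with $u_k\in V$, and put $\ell_k(h)=\langle A^{1/2}h,u_k\rangle_\alpha$. As $P$ commutes with $A$, we have $\ell_k(Ph)=\ell_k(h)$. Therefore

$$\|h\|^2\le2\|h-Ph\|^2+2\|Ph\|^2\le6\Phi\|h\|_\alpha^2+2|\ell(h)|^2.$$

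Thus $(\sqrt{6\Phi}\,h,\sqrt2\,\ell(h))\mapsto h$ is a contraction from a subspace of $H_\alpha\oplus\mathbf R^q$ into $H_0$. Extend it to a linear contraction $T$ on the whole space, and set $Kh=T(0,\sqrt2\,\ell(h))$.

Then $h-Kh=T(\sqrt{6\Phi}\,h,0)$, which gives the first bound in (6). Also $\|Kh\|^2\le2|\ell(h)|^2$ and $\ell_k(h)^2\le\|u_k\|_\alpha^2\,\mathcal I(h)$. The second bound follows from (5). ∎

*Proof of Lemma 3.1.* Discard any $h_j=0$. Put $\theta_z=(L/3)\sum z_jh_j$ and $q(z)=\|\sum z_jh_j\|_\alpha$. Let $\chi$ be smooth with $0\le\chi\le1$ and $|\chi'|\le2$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Give $z$ the prior density

$$p(z)=\chi(q(z))^2\phi(z)/p_0,$$

where $\phi$ is the standard normal density on $\mathbf R^k$. This prior is smooth and compactly supported, and $\theta_z\in\Theta_\alpha$ on its support. Since $\int q^2\phi\le1$, we have $p_0\ge3/4$. Since $|\partial_jq|\le\|h_j\|_\alpha\le1$,

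$$\int\frac{(\partial_jp)^2}{p}\le\frac1{p_0}\int\{2\chi'(q)\,\partial_jq-z_j\chi(q)\}^2\phi\le C.$$

By (4), the Fisher information of the data for $z_j$ is at most $C\mathcal I(h_j)\le C$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $z_j$ below by the reciprocal of the sum of the prior information and the mean Fisher information. Hence $E(\hat z_j-z_j)^2\ge c$ for every estimate $\hat z_j$.

Given $\hat f$, truncate it to $[e^{-b},e^b]$, take the logarithm and subtract the integral. The result $\check\theta$ satisfies $\|\check\theta-\theta_z\|\le e^b\|\hat f-f_{\theta_z}\|$. Let $(L/3)\sum\hat z_jh_j$ be its $L^2$ projection on the span of the $h_j$. Then

$$E\|\hat f-f_{\theta_z}\|^2\ge c\sum_j\|h_j\|^2E(\hat z_j-z_j)^2\ge c\sum_j\|h_j\|^2.\qquad∎$$

*Proof of Lemma 3.2.* Because $a_{uv}(y,x)=-a_{uv}(x,y)$,

$$ET_{uv}=\frac14\sum_i\iint a_{uv}(x,y)\,\frac{e^{\theta(x)+v(y)}-e^{\theta(y)+v(x)}}{\mu_i(e^\theta)}\,\mu_i(dx)\mu_i(dy).$$

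By the mean value theorem, the fraction equals $D(\theta-v)(x,y)$ times a factor in $[\kappa,\kappa^{-1}]$. If $v=\pi_k\theta$, then $|D(\theta-v)|\le\kappa^2\varepsilon_k/8$. If $u=\pi_k\theta$, then $a_{uv}D(\theta-v)\ge\varepsilon_k/2$ wherever $a_{uv}\ne0$. Consequently

$$ET_{uv}\le\gamma\varepsilon_k\nu_{uv}\ \text{ if }v=\pi_k\theta,\qquad ET_{uv}\ge4\gamma\varepsilon_k\nu_{uv}\ \text{ if }u=\pi_k\theta. \tag{17}$$

The summands of $T_{uv}$ are independent and bounded by $e^b$. By (4), their second moments sum to at most $\nu_{uv}/\kappa$. Bernstein's inequality gives, with probability at least $1-2e^{-x_k}$,

$$|T_{uv}-ET_{uv}|\le\sqrt{2\nu_{uv}x_k/\kappa}+\tfrac43e^bx_k\le\gamma\varepsilon_k\nu_{uv}+\frac{20x_k}{\kappa^2\varepsilon_k}. \tag{18}$$

Since $\sum_k2|\mathcal N_k|^2e^{-x_k}\le e^{-t}/3$, we may work on the event that (18) holds for all $k,u,v$.

On that event $\theta$ is accepted, by the first part of (17). So $\bar\theta$ is accepted as well. Take $u=\pi_k\theta$ and $v=\pi_k\bar\theta$. Combining (8), (18) and the second part of (17) gives $\nu_{uv}\le Cx_k/\varepsilon_k^2$.

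Put $h=\theta-\bar\theta$. By (7), $|Dh|>2\varepsilon_k$ implies $a_{uv}\ne0$. Therefore

$$\nu\{|Dh|>2\varepsilon_k\}\le Cx_k/\varepsilon_k^2,\qquad1\le k\le k_n.$$

As $|Dh|\le2b=4\varepsilon_1$, it follows that

$$\int(Dh)^4d\nu\le16n\varepsilon_{k_n}^4+\sum_{k\le k_n}(4\varepsilon_k)^4\,\nu\{|Dh|>2\varepsilon_k\}\le16+C\sum_{k\ge1}4^{-k}\big(t+k+2^{kd/\alpha_0}\big).$$

This is at most $Ct$, because $d/\alpha_0<2$. ∎

Since the observations may all have different weights, we must also check that random splitting preserves the information. Put $\mathcal I'(h)=\sum_i(1-\xi_i)\operatorname{Var}_{\mu_i}(h)$.

**LEMMA 6.1.** *Under A1, with probability at least $1-e^{-t}/3$,*

$$\mathcal I(h)\le4\mathcal I'(h)+Ct\|h\|_{\alpha_0}^2\qquad\text{for all }h\in H_{\alpha_0}.$$

*Proof.* Let $\beta=(\alpha_0+d/2)/2$. By (S3), $H_{\alpha_0}$ has an orthogonal basis $(e_j)$ that is orthonormal in $H_\beta$ and satisfies

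$$a_j:=\|e_j\|_{\alpha_0}^2\ge\max\{1,\ cj^{2(\alpha_0-\beta)/d}\}.$$

Fix $p$, and put $V_i=(\operatorname{Cov}_{\mu_i}(e_j,e_k))_{j,k\le p}$ and $\Lambda=\operatorname{diag}(a_1,\dots,a_p)$. By (S1), there is a constant $\tau>0$, independent of $p$ and the design, with $0\preceq\tau V_i\preceq I/2$.

Let $Z_i=\tau(4\xi_i-3)V_i$, so that $\sum Z_i$ represents $\tau(\mathcal I-4\mathcal I')$. Since $e^y+e^{-3y}\le2$ on $[0,1/2]$, we have $Ee^{Z_i}\preceq I$. For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$, Lieb's theorem gives

$$E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log Ee^Z}$$

(Tropp, 2012, Corollary 3.3). Applying this to each $Z_i$ in turn, we obtain for $x\ge1$

$$P\Big\{\lambda_{\max}\Big(\sum Z_i-x\Lambda\Big)>0\Big\}\le E\operatorname{tr}e^{\sum Z_i-x\Lambda}\le\sum_je^{-xa_j}\le Ce^{-x}.$$

These events increase with $p$. Let $p\to\infty$, take $x=t+\log(3C)$ with $C\ge1$, and extend the resulting inequality by continuity. ∎

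*Proof of Theorem 3.1.* An orthogonal change of the coordinates $z$ makes an admissible family orthogonal in $L^2$. It preserves faintness and both sums in (3). Lemma 3.1 therefore gives $R_\alpha\ge c\Phi_\alpha$.

To prove (11), condition on all $\xi_i$ and on the $X_i$ with $\xi_i=1$. Assume that the events of Lemmas 3.2 and 6.1 occur. The remaining $X_i$ are independent with laws $G_i=G_{i,\theta}$. Write $|\varphi|_\Gamma^2=\Gamma(\varphi,\varphi)$. By (4) and Lemma 6.1,

$$|\varphi|_\Gamma^2\ge c\{\mathcal I(\varphi)+t\|\varphi\|_\alpha^2\}. \tag{19}$$

*The smoother.* Regard $K$ as an operator from $(H_\alpha,\Gamma)$ to $L^2$, with operator norm $\sigma$. By (19), every finite $\Gamma$-orthonormal family becomes faint after multiplication by $\sqrt c$. Also by (19), $|\varphi|_\Gamma^2\le ct$ implies $\mathcal I(\varphi)\le t$ and $\|\varphi\|_\alpha\le1$. In that case $\|K\varphi\|\le\omega_\alpha(t)^{1/2}+(6\Phi_\alpha)^{1/2}$. Thus (6) yields

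$$\|K\|_{\rm HS}^2\le C\Phi_\alpha,\qquad t\sigma^2\le C\{\Phi_\alpha+\omega_\alpha(t)\}. \tag{20}$$

*The linearization.* Put $h=\theta-\bar\theta$. From (9),

$$\Gamma(\tilde\theta-\theta,\varphi)=\sum_i(1-\xi_i)\{\varphi(X_i)-G_i\varphi\}+r(\varphi)-t\langle\theta,\varphi\rangle_\alpha, \tag{21}$$

where

$$r(\varphi)=\sum_i(1-\xi_i)\{G_i\varphi-\bar G_i\varphi-\operatorname{Cov}_{\bar G_i}(h,\varphi)\}.$$

Let $h_i=h-\bar G_ih$, so that $|h_i|\le2b$. Taylor's formula gives

$$\frac{dG_i}{d\bar G_i}=\frac{e^{h_i}}{\bar G_ie^{h_i}}=1+h_i+\rho_i,\qquad\bar G_i\rho_i=0,\qquad|\rho_i|\le C(h_i^2+\bar G_ih_i^2).$$

Hence $r(\varphi)=\sum(1-\xi_i)\operatorname{Cov}_{\bar G_i}(\rho_i,\varphi)$. The Cauchy–Schwarz and Jensen inequalities, with (4) and (12), give

$$r(\varphi)^2\le C\,\bar{\mathcal I}(\varphi,\varphi)\sum_i\bar G_ih_i^4\le C|\varphi|_\Gamma^2\int(Dh)^4d\nu\le Ct|\varphi|_\Gamma^2.$$

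Also $t|\langle\theta,\varphi\rangle_\alpha|\le L\sqrt t\,|\varphi|_\Gamma$. So (21) can be written as

$$\tilde\theta-\theta=\sum_i\zeta_i+\eta,\qquad|\eta|_\Gamma\le C\sqrt t,$$

where $\Gamma(\zeta_i,\varphi)=(1-\xi_i)\{\varphi(X_i)-G_i\varphi\}$.

*The noise.* The $\zeta_i$ are independent and centered. By (S1) and (4),

$$|\zeta_i|_\Gamma\le C/\sqrt t,\qquad\sum_iE\,\Gamma(\zeta_i,\varphi)^2\le C|\varphi|_\Gamma^2.$$

Thus the vectors $Y_i=K\zeta_i$ satisfy $\|Y_i\|\le C\sigma/\sqrt t$ and $E\|\sum Y_i\|^2\le C\|K\|_{\rm HS}^2$. They also satisfy $\sum E\langle Y_i,u\rangle^2\le C\sigma^2$ for unit vectors $u$.

We use Talagrand's inequality for independent summands (Klein and Rio, 2005). For independent centered vectors with $\|Y_i\|\le M$ and $\sup_{\|u\|=1}\sum E\langle Y_i,u\rangle^2\le v$, it gives

$$\Big\|\sum Y_i\Big\|\le C\Big(E\Big\|\sum Y_i\Big\|+\sqrt{vx}+Mx\Big)$$

with probability at least $1-e^{-x}$. Take $x=t+\log3$. With conditional probability at least $1-e^{-t}/3$,

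$$\|K\tilde\theta-\theta\|\le\|K\theta-\theta\|+\|K\eta\|+\Big\|\sum Y_i\Big\|\le C\big(\Phi_\alpha^{1/2}+\sigma\sqrt t\big).$$

Projection on $\Theta_\alpha$ does not increase the distance to $\theta$. Now (4) and (20) prove (11).

The upper bound in (10) is the case $\alpha_1=\alpha$ of Theorem 4.1(a), where $\Psi_\alpha\le2\Phi_\alpha$. The proof of that statement, given next, uses only (11). ∎

*Proof of Theorem 4.1.* (a) Let $\theta\in\Theta_\alpha$, and let $j_0\le J$ be the least $j$ for which (14) holds. Since $\omega_\alpha(j+1)\le2\omega_\alpha(j)$, it holds for all $j\ge j_0$. For these $j$ we have $\theta\in\Theta_{\alpha(j)}$.

For $j_0\le j\le J$, let $\Omega_j$ be the event that $\operatorname{ISE}(\hat f_k)\le C_*r_k$ for all $j\le k\le J$. By (11), $P(\Omega_j^c)\le2e^{-j}$. On $\Omega_j$ the triangle inequality gives first $\hat\jmath\le j$ and then $\operatorname{ISE}(\hat f_{\rm ad})\le9C_*r_j$. In all cases the ISE is at most $Cr_J$, by (4). Hence

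$$\operatorname{MISE}_\theta(\hat f_{\rm ad})\le Cr_{j_0}+C\sum_{j\ge j_0}r_{j+1}e^{-j}\le Cr_{j_0}.$$

If $j_0=1$, then $r_{j_0}\le2\Phi_\alpha$. Otherwise, note that

$$\Phi_\alpha+\omega_\alpha(j)\le(1+j)e^{t_\alpha-1}\Phi_{\alpha_1},$$

so $j_0\le Ct_\alpha$. By minimality, $r_{j_0}<2\{\Phi_\alpha+\omega_\alpha(j_0-1)\}\le C\Psi_\alpha$.

(b) Put $t=t_\alpha$. For $\theta\in\Theta_\alpha$,

$$E_0\Big(\frac{dP_\theta}{dP_0}\Big)^2=\prod_i\Big\{1+\frac{\operatorname{Var}_{\mu_i}(e^\theta)}{\mu_i(e^\theta)^2}\Big\}\le e^{C\mathcal I(\theta)}.$$

Take for $\theta$ a small constant multiple of a near maximizer in the definition of $\omega_\alpha(t)$. Then $\theta\in\Theta_\alpha$, the last display is at most $e^t$, and $\varrho^2:=\|f_\theta-1\|^2\ge c\,\omega_\alpha(t)$.

If $\varrho^2\le16eA\Phi_\alpha$, then $\Psi_\alpha\le CA\Phi_\alpha$, and the lower bound in (10) suffices. Otherwise, the event $B=\{\|\hat f-1\|>\varrho/2\}$ satisfies

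$$P_0(B)\le4A\Phi_{\alpha_1}/\varrho^2\le e^{-t}/4.$$

The Cauchy–Schwarz inequality gives $P_\theta(B)\le1/2$. So $\operatorname{MISE}_\theta(\hat f)\ge\varrho^2/8\ge c\Psi_\alpha$. ∎

The results of Section 5 require two further lemmas.

**LEMMA 6.2.** *Let $\Pi$ be an orthogonal projection in $L^2$ such that $\mathcal I(h)\ge c_0n\|h-\Pi h\|^2$ on $H_\alpha$. Then every admissible family satisfies*

$$\sum_j\|h_j-\Pi h_j\|^2\le(C+c_0^{-1})\,n^{-2\alpha/(2\alpha+d)}.$$

*Proof.* Let $N=n^{1/(2\alpha+d)}$. By (S3), there is a space $V$ of dimension at most $N^d$ with $\operatorname{dist}(h,V)\le CN^{-\alpha}\|h\|_\alpha$ in $L^2$. For an orthonormal basis $(u_k)$ of $(I-\Pi)V$,

$$\|h-\Pi h\|^2\le CN^{-2\alpha}\|h\|_\alpha^2+\sum_k\langle h-\Pi h,u_k\rangle^2.$$

Sum over the family, applying (5) with $v=1/(c_0n)$ for each $k$. ∎

**LEMMA 6.3.** *Let $\alpha>d/2$, and let $F\subset\mathbf R$ be nonempty with at most $s$ points. For $h\in H_\alpha$ and $0<\varepsilon\le1$,*

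$$\|h\|^2\le C_s\big\{\varepsilon^{-1}\|\operatorname{dist}(h(\cdot),F)\|^2+\varepsilon^{2\alpha-1}\|h\|_\alpha^2\big\}.$$

*Proof.* First let $g\in H^\alpha(\mathbf R)$ have oscillation $O$ on $[0,1]$. Its range there is an interval of length $O$, so $\operatorname{dist}(g(x_0),F)\ge O/(2s)$ for some $x_0\in[0,1]$. Take an interval $U\subset[0,1]$ of length $\varepsilon$ containing $x_0$. There are $y\in F$ and $U'\subset U$, with $|U'|\ge\varepsilon/s$, such that $\operatorname{dist}(g,F)=|g-y|$ on $U'$.

Let $r=\lfloor\alpha\rfloor+1$. Split $g=g_1+g_2$ into frequencies below and above $1/\varepsilon$. The Cauchy–Schwarz inequality gives

$$\varepsilon^r\|g_1^{(r)}\|_\infty+\|g_2\|_\infty\le C\varepsilon^{\alpha-1/2}\|g\|_{H^\alpha(\mathbf R)}.$$

So a Taylor polynomial $p$ of $g_1$, of degree less than $r$, approximates $g$ on $U$ within this bound.

The Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) gives $\sup_U|q|\le(4|U|/|E|)^r\sup_E|q|$ for polynomials $q$ of degree at most $r$ and sets $E\subset U$ of positive measure. Apply it to $q=p-y$ on the half of $U'$ where $|q|$ is smallest. We get $\sup_Uq^2\le C_s\varepsilon^{-1}\int_{U'}q^2$. Consequently

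$$O^2\le4s^2|g(x_0)-y|^2\le C_s\Big\{\varepsilon^{-1}\int_0^1\operatorname{dist}(g,F)^2+\varepsilon^{2\alpha-1}\|g\|_{H^\alpha(\mathbf R)}^2\Big\}.$$

Now let $g\in H^\alpha(\mathbf R^d)$ extend $h$ up to a constant, and shift $F$ by that constant. By the Efron–Stein inequality, the variance $\|h\|^2$ is at most the sum over the $d$ coordinate directions of the mean variance along lines. Apply the last display on each line. By Plancherel's theorem, the squared Sobolev norms along parallel lines integrate to at most $\|g\|_{H^\alpha(\mathbf R^d)}^2$. Taking the infimum over $g$ completes the proof. ∎

*Proof of Theorem 5.1.* Partition $\mathbf S$ into sets $S_i$ according to which term of (15) is largest. On $S_i$, the measure $n_i\mu_i$ dominates $\lambda n/s$ times Lebesgue measure. If $\Pi$ projects on the functions constant on each $S_i$, then

$$\mathcal I(h)=\sum_in_i\min_y\int(h-y)^2d\mu_i\ge\frac{\lambda n}{s}\|h-\Pi h\|^2.$$

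Apply Lemma 6.3 with $F$ the set of values of $\Pi h$ and $\varepsilon=(t/n)^{1/(2\alpha)}$. This gives

$$\omega_\alpha(t)\le C(t/n)^{1-1/(2\alpha)} \tag{22}$$

for $t\le n$. The bound is trivial for $t>n$.

For an admissible family and a unit vector $u\in L^2$,

$$\sum_j\langle h_j,u\rangle^2=\sup_{|z|=1}\Big\langle\sum_jz_jh_j,u\Big\rangle^2\le\omega_\alpha(1).$$

Hence $\sum\|\Pi h_j\|^2\le s\,\omega_\alpha(1)$. Together with Lemma 6.2, this yields

$$\Phi_\alpha\le C\{n^{-2\alpha/(2\alpha+d)}+n^{-1+1/(2\alpha)}\}.$$

For $d=1$ the second term dominates. For $d\ge2$ we have $2\alpha(d-1)>d$, so it is smaller than the first by a power of $n$. The rates follow from (10) and (13).

Finally, (10) and (13) at $\alpha_1$ give $t_\alpha\le C\log(en)$. For $d\ge2$, (22) then gives $\Psi_\alpha\le Cn^{-2\alpha/(2\alpha+d)}$, and Theorem 4.1(a) applies. ∎

*Proof of Theorem 5.2.* Put $\delta=1/m$, and let $\Pi$ average over the cubes. Then $\mathcal I(h)=n\|h-\Pi h\|^2$.

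*Upper bounds.* We bound $\Phi_\alpha$. Lemma 6.2 handles $h-\Pi h$, so consider the vector $y=y(h)$ of cube means. Let $\Delta y$ list its differences across common faces $e$.

The grid Laplacian $\Delta^*\Delta$ has orthonormal eigenvectors $v_k$, $k\in\{0,\dots,m-1\}^d$, with eigenvalues

$$\lambda_k=\sum_l4\sin^2(\pi k_l\delta/2)\ge\delta^2|k|^2.$$

The vectors $u_k=\Delta v_k/\sqrt{\lambda_k}$, $k\ne0$, are orthonormal. Since $\int h=0$,

$$\|\Pi h\|^2=\delta^d|y|^2\le\delta^{d-2}\sum_{k\ne0}|k|^{-2}\langle\Delta y,u_k\rangle^2. \tag{23}$$

Fix an integer $r>\alpha$. Choose a bounded function $\rho$, supported on $[-1,1]$ and orthogonal to the polynomials of degree less than $r$, with $\int_0^1\rho=1$. It exists because $1_{[0,1]}$ is not a polynomial on $[-1,1]$. For $0<\varepsilon\le\delta$ and a face $e=\{x_l=a,\ x'\in F_e\}$, put

$$\varphi_e(x)=\delta^{1-d}\varepsilon^{-1}\rho\big((x_l-a)/\varepsilon\big)\,1_{F_e}(x').$$

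Orienting the differences in the positive coordinate directions, we have

$$(\Delta y)_e=\langle\varphi_e,\Pi h\rangle=\langle\varphi_e,h\rangle-\langle\varphi_e,h-\Pi h\rangle. \tag{24}$$

Almost every point lies in at most $2d$ of the supports. Hence, for $u\in L^2$,

$$\sum_e\langle\varphi_e,u\rangle^2\le C\delta^{1-d}\varepsilon^{-1}\|u\|^2. \tag{25}$$

Since $\int\varphi_e=0$, we may replace $h$ in $\langle\varphi_e,h\rangle$ by any extension $g$ of $h$ up to a constant. Split $g=g_1+g_2$ at frequency $1/\varepsilon$, so that

$$\varepsilon^r\|\partial_l^rg_1\|+\|g_2\|\le2\varepsilon^\alpha\|g\|_{H^\alpha(\mathbf R^d)}.$$

Apply (25) directly to $g_2$. For $g_1$, first integrate by parts $r$ times in $x_l$. The $r$th primitive of $\rho$ is again bounded and supported on $[-1,1]$, so (25) holds for it too. This gives

$$\sum_e\langle\varphi_e,h\rangle^2\le C\delta^{1-d}\varepsilon^{2\alpha-1}\|h\|_\alpha^2. \tag{26}$$

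For $M=1,2,4,\dots$, let $B_M(h)$ be the part of the right side of (23) with $M\le|k|<2M$. By (25), each of the $O(M^d)$ functionals $\sum_eu_k(e)\langle\varphi_e,h-\Pi h\rangle$ has square at most $C\delta^{1-d}\mathcal I(h)/(n\varepsilon)$. So (5), (24) and (26) give, for an admissible family,

$$\sum_jB_M(h_j)\le CmM^{-2}\Big(\frac{M^d}{n\varepsilon}+\varepsilon^{2\alpha-1}\Big).$$

Choose $\varepsilon=\min\{\delta,(M^d/n)^{1/(2\alpha)}\}$, separately for each $M$. Then

$$\sum_jB_M(h_j)\le C\,\frac mn\,M^{d-2}\Big\{m+\Big(\frac n{M^d}\Big)^{1/(2\alpha)}\Big\}. \tag{27}$$

When $d\ge2$, and hence $\alpha>1$, we may discard high frequencies. For $N\ge1$, the part of (23) with $|k|>N$ is at most

$$N^{-2}\delta^{d-2}|\Delta y|^2\le CN^{-2}\|\nabla h\|^2\le\tfrac12\|h\|^2+CN^{-2\alpha}\|h\|_\alpha^2.$$

The last step uses the interpolation inequality $\|\nabla h\|\le C\|h\|^{1-1/\alpha}\|h\|_\alpha^{1/\alpha}$ and Young's inequality. Absorbing $\frac12\|h\|^2$, and using Lemma 6.2 and (27), we obtain

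$$\Phi_\alpha\le C\Big[n^{-2\alpha/(2\alpha+d)}+N^{-2\alpha}+\sum_M\Big\{\frac{m^2}nM^{d-2}+m\,n^{-1+1/(2\alpha)}M^{d-2-d/(2\alpha)}\Big\}\Big].$$

Here $M$ runs over the powers of two up to $\min\{N,\sqrt d\,m\}$. The choice $N=\infty$ is allowed in every dimension.

* If $d=1$, take $N=\infty$. Both geometric series converge, the first term is at most $n^{-1+1/(2\alpha)}$, and always $\Phi_\alpha\le1$.
* If $d=2$, take $N=n/m^2$. Then $N^{-2\alpha}\le m^2/n$. The first series has $O(\log(en/m^2))$ equal terms, and the second converges.
* If $d\ge3$, both exponents of $M$ are positive. Put $N_0=n^{1/(2\alpha+d)}$. If $m\le N_0$, take $N=\infty$. The sum is at most $C\{m^d/n+m^{d-1-d/(2\alpha)}n^{-1+1/(2\alpha)}\}\le CN_0^d/n$. If $m>N_0$, take $N=(n/m^2)^{1/(2\alpha+d-2)}\in[1,m]$. Then $n/N^d=m^2N^{2\alpha-2}\le m^{2\alpha}$, so the sum is at most $Cm^2N^{d-2}/n=CN^{-2\alpha}$.

With (10), this proves the upper bounds in (16).

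*Lower bounds.* The term $n^{-2\alpha/(2\alpha+d)}$ comes from (13). The Poincaré inequality on each cube gives $\mathcal I(\psi_k)\le n|k|^2/m^2$.

If $m^2\le n$, put $N=(n/m^2)^{1/(2\alpha+d-2)}$. Lemma 3.1 applies to a small constant multiple of the family $m\,n^{-1/2}|k|^{-1}\psi_k$, $0<|k|\le N$. It gives

$$R_\alpha\ge c\,\frac{m^2}n\sum_{0<|k|\le N}|k|^{-2}.$$

This has the order of the last term of (16) in each dimension. If $m^2>n$, then $d=1$, and a multiple of $\psi_1$ gives $R_\alpha\ge c$.

The remaining term follows from $R_\alpha\ge c\,\omega_\alpha(1)$ and the bound

$$\omega_\alpha(t)\ge c\min\{1,\ m(t/n)^{1-1/(2\alpha)}\}. \tag{28}$$

To prove (28), put $\varepsilon=(t/n)^{1/(2\alpha)}$. If $\varepsilon>\delta/4$, then $m(t/n)^{1-1/(2\alpha)}\le4m^2t/n$, and a multiple of $\psi_{(1,0,\dots,0)}$ suffices.

Otherwise, let $H$ be the convolution of the staircase $x\mapsto\delta\lfloor x/\delta\rfloor$ with a fixed smooth even probability density, rescaled to $[-\varepsilon,\varepsilon]$. Put $h(x)=H(x_1)-\int_0^1H$. On $[0,1]$, $H$ differs from the staircase by at most $\delta$. The two agree outside a set of measure $2m\varepsilon$, which avoids the middle half of every step. Hence

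$$\|h\|^2\ge c,\qquad\mathcal I(h)\le2n\delta\varepsilon=2t\,\delta\varepsilon^{1-2\alpha}.$$

The function $H(x)-x$ has period $\delta$. For $j\ne0$, its $j$th Fourier coefficient has modulus at most $C\delta|j|^{-1}(1+|j|\varepsilon/\delta)^{-r}$. Since $r>\alpha>1/2$,

$$\|h\|_\alpha^2\le C+C\delta^{2-2\alpha}\sum_{j\ge1}j^{2\alpha-2}(1+j\varepsilon/\delta)^{-2r}\le C(1+\delta\varepsilon^{1-2\alpha}).$$

Rescaling $h$ proves (28), and with it (16).

Finally, let $d=1$, let $m$ be fixed and let $\alpha<\alpha_1$. By (10) and (16), $t_\alpha\asymp\log n$. The order of $\Psi_\alpha$ then follows from (22) and (28). ∎
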